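# The Price of Data Independence in Structured Pruning via Coresets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pruning algorithm may be tuned to the data distribution, or it may be required to approximate the original layer on every input. The second guarantee is stronger, but existing bounds do not say how many additional neurons it costs for a given layer.

We determine the worst-case cost for ReLU layers. Suppose that a layer of $N$ neurons on $\mathbb R^d$ can be pruned, under every data distribution, to $m$ neurons with root mean squared error $\varepsilon$. We prove that it can be pruned to $O(m\sqrt{Nd})$ neurons with error $1.01\varepsilon$ on all inputs simultaneously. The bound does not depend on the size of the weights or on the number of outputs. The factor $\sqrt{Nd}$ is optimal for all $3\le d\le N$. If the data-dependent guarantee holds only with high probability, the factor becomes $\Theta(N)$. If all weights are non-negative and $m$ is bounded, it becomes $\Theta(d)$.

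**Index Terms:** Structured Pruning; Coreset; Data Independence; Lower Bounds

## I. Introduction

Structured pruning compresses a network by deleting whole neurons and reweighting the connections that leave the remaining ones. The approximation can be measured in two ways:

- On average over a data distribution, to which the algorithm has access (e.g., [2]–[5]).
- On every input of bounded norm, with no access to data (e.g., [1]).

Mussay, Feldman, Zhou, Braverman and Osadchy [1] argued for the second option, since a network tuned to one distribution may fail on unusual or adversarial inputs. They constructed data-independent coresets of neurons, with size bounds in terms of the norms of the weights. Such bounds do not compare the two options on the same layer. A layer may have large weights and still be easy to prune for each particular data set.

We therefore ask the following question. **If a layer has a small coreset for every data distribution, must it have one small coreset for all inputs?** We call the worst-case ratio between the two sizes the *price of data independence*, where the data-independent coreset is allowed a constant factor more error. Table I summarizes our answer.

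**The price grows with the width:** Already in $\mathbb R^3$, there are layers for which a constant number of neurons suffices under every distribution, while $\Omega(\sqrt N)$ are needed for all inputs. In $\mathbb R^d$ the gap is $\Omega(\sqrt{Nd})$. The layers are explicit, and their weights are $O(N)$.

**No layer is worse:** Every ReLU layer has a data-independent coreset that is a weighted average of $O(\sqrt{Nd})$ data-dependent ones. The two bounds match without logarithmic factors.

**High-probability guarantees do not transfer:** A constant number of neurons may suffice on 99% of every distribution, although a constant fraction of the layer is needed for all inputs.

**Cancellation is the cause:** When the coresets have non-negative weights, the dependence on the width disappears.

| Data-dependent guarantee | Weights | Price |
|---|---|---|
| Mean squared error | real | $\Theta(\sqrt{Nd})$ |
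| Small error with probability $1-\delta$, for fixed $\delta$ | real | $\Theta(N)$ |
| Mean squared error, with coresets of bounded size | non-negative | $\Theta(d)$ |

*Table I: The price of data independence for $N$ ReLU neurons on $\mathbb R^d$, where $3\le d\le N$.*

## II. Related Work

### A. Pruning With and Without Data

The method in [4] selects channels by minimizing the squared reconstruction error on sample inputs. The coresets in [2], [3] are sampled by empirical sensitivities, and their guarantee holds with probability $1-\delta$ over the input. Compression bounds for the squared loss of wide networks appear in [5], whose authors remark that uniform approximation on the ball is a restrictive requirement. Data-independent coresets were constructed in [1] and, by convex geometry, in [6].

Each of these works analyzes an algorithm under one kind of guarantee. We are not aware of an earlier comparison of the optimal sizes under the two kinds.

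### B. Uniform Approximation by Few Neurons

Uniform approximation rates for shallow networks with bounded weights are given in [7], [8]. For non-negative weights the problem is closely related to sparsifying zonotopes, where a size linear in $d$ is known at fixed relative error [9]. At additive error $\varepsilon$, these bounds grow with the ratio between the magnitude of the layer and $\varepsilon$. Our upper bounds do not involve this ratio.

### C. Minimax and Sampling

Passing from "for every distribution" to "for every point" by minimax and sampling is a standard idea. It underlies boosting [10], sparse strategies in games [11], and sample compression [12], and we use it as well. For averages of real-valued functions, the number of samples in this argument depends on the largest error of a single function. A mean squared guarantee does not bound that error. Our contribution is to determine how much these rare large errors cost. The main tool for signed weights is the sparsification theorem of Batson, Spielman and Srivastava [13], in the form proved in [14].

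## III. Method

Section III-A gives the definitions and the results that we cite. Section III-B describes the construction informally. Section III-C proves the lower and upper bounds for real weights, and Section III-D treats non-negative weights.

### A. Background

Let $\sigma(t)=\max(t,0)$, and let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^d$. By homogeneity, the choice of radius is immaterial. We write $\|h\|_\infty=\sup_{x\in\mathbb B}\|h(x)\|$. The letter $c$ denotes a positive absolute constant that may change from line to line.

**Definition 1 (Layer and coreset).** A *layer* of width $N$ with $k$ outputs is a set $P\subset\mathbb R^d\setminus\{0\}$ of at most $N$ neurons, together with weights $w:P\to\mathbb R^k$. It computes
$$f(x)=\sum_{p\in P}w(p)\sigma(p^Tx).$$
A *coreset of size $m$* is a set $C\subseteq P$ with $|C|\le m$, together with arbitrary weights $u:C\to\mathbb R^k$. We refer to it by the function $g(x)=\sum_{p\in C}u(p)\sigma(p^Tx)$.

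The case $k=1$ is the coreset per neuron of [1], and general $k$ is its coreset per layer.

**Definition 2 (Coreset sizes).** Fix a layer and $\varepsilon>0$.

- $m_{\rm ind}(\varepsilon)$ is the least size of a coreset with $\|g-f\|_\infty\le\varepsilon$.
- $m_{\rm dep}(\varepsilon)$ is the least $m$ such that, for every distribution $\mu$ on $\mathbb B$, some coreset of size $m$ has $\mathbb E_{x\sim\mu}\|g(x)-f(x)\|^2\le\varepsilon^2$.
- $m_{\rm dep}(\varepsilon,\delta)$ is defined in the same way, with the requirement $\Pr_{x\sim\mu}(\|g(x)-f(x)\|>\varepsilon)\le\delta$.

When $k=1$ and $w\ge0$, a superscript $+$ restricts the coresets to $u\ge0$.

Clearly $m_{\rm dep}(\varepsilon)\le m_{\rm ind}(\varepsilon)\le N$. The third quantity uses an additive version of the guarantee in [2].

We rely on three known results. The last two are needed only in Section III-D.

**Theorem 3 (Sparse sums [14, Corollary 16]).** Let $B_1,\dots,B_s$ be positive semidefinite $N\times N$ matrices, let $\pi'$ be a probability vector, and let $\eta\in(0,1)$. There is a probability vector $\pi$ with $O(N/\eta^2)$ non-zero entries such that $\sum_j\pi_jB_j\preceq(1+\eta)\sum_j\pi'_jB_j$.

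**Theorem 4 (Relative approximation [15]).** Let $\mathcal F$ be a class of $[0,1]$-valued functions on a finite probability space, with pseudo-dimension at most $V\ge1$. Let $\eta,\nu\in(0,1/2)$, and let $\widehat{\mathbb E}$ denote the mean over $T\ge cV\log(1/\nu)/(\eta^2\nu)$ i.i.d. samples. With probability at least $3/4$,
$$\forall F\in\mathcal F:\quad|\widehat{\mathbb E}F-\mathbb EF|\le\eta\,(\nu+\widehat{\mathbb E}F+\mathbb EF).$$

**Theorem 5 (Vector contraction [16]).** Let $\psi_1,\dots,\psi_T:\mathbb B\to\mathbb R^d$ be continuous, and let $\varphi:\mathbb R^d\to\mathbb R$ be 1-Lipschitz. For independent uniform $\xi_t\in\{\pm1\}$ and $\zeta_t\in\{\pm1\}^d$,
$$\mathbb E\sup_{x\in\mathbb B}\sum_t\xi_t\varphi(\psi_t(x))\le\sqrt2\,\mathbb E\sup_{x\in\mathbb B}\sum_t\zeta_t^T\psi_t(x).$$

### B. Merging Data-Dependent Coresets

If every distribution admits a small coreset, then there is one *random* coreset whose mean squared error is small at each input (Lemma 11). An average of many draws is again a coreset, and we would like to average as few as possible.

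The obstacle is that each draw may have a tall, narrow spike of error in a place of its own. Among $N$ equally likely coresets, spikes of height $\varepsilon\sqrt N$ are consistent with mean squared error $\varepsilon^2$. Flattening them takes an average of about $\sqrt N$ coresets. Our lower bound builds such spikes from triples of neurons, in a way that no reweighting can undo.

For the upper bound, Algorithm 1 first reduces the distribution to $O(N)$ coresets. This bounds the total height of the spikes that can meet at one input, whichever coresets are sampled. The remaining errors are moderate, and their average concentrates.

> **Algorithm 1: Merge**
>
> **Input:** Coresets $g_j$ with probabilities $\pi'_j$, and $\eta\in(0,1/10]$.
> **Output:** A coreset $g$; see Theorem 12.
>
> 1. Write $\|g_j(x)-f(x)\|^2=\psi(x)^TB_j\psi(x)$, where $\psi(x)=(\sigma(p^Tx))_{p\in P}$ and $B_j\succeq0$.
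> 2. Apply Theorem 3 to obtain $\pi$ with at most $n:=\lceil c_0N/\eta^2\rceil$ non-zero entries, where $c_0\ge1$ is an absolute constant.
> 3. Discard every $j$ with $\pi_j<\eta^2/n$, without renormalizing.
> 4. Set $\tau:=\eta^{-1}\sqrt{n/d}$ and $T:=12d\tau/\eta$.
> 5. If $\pi_j\ge1/T$, set $\lambda_j:=\pi_j$. Otherwise call $j$ *light*, and independently set $\lambda_j:=1/T$ with probability $T\pi_j$ and $\lambda_j:=0$ with the remaining probability.
> 6. Return $g:=\sum_j\lambda_jg_j\big/\sum_j\lambda_j$.

### C. Main Theoretical Results

We begin with the negative results. Both use the following family of layers, with $k=1$.

Fix integers $r,n\ge1$ and a real number $M\ge1$. Write an input as $x=(x_0,y,z_1,\dots,z_r)\in\mathbb R^{r+2}$, and set
$$\kappa=\frac1{4M^2n\sqrt r},\qquad t_j=\frac j{n\sqrt r},\qquad v(x)=x_0+My,\qquad \ell_{ij}(x)=z_i-t_jy.$$
For $i\in[r]$ and $j\in[n]$, define the *wedge*
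$$h_{ij}=\frac{\sigma(\ell_{ij}+\kappa v)-2\sigma(\ell_{ij})+\sigma(\ell_{ij}-\kappa v)}{\kappa}=\sigma\Big(|v|-\frac{|\ell_{ij}|}\kappa\Big).$$
The *wedge layer* has these $3rn$ neurons and computes $f=\frac1{rn}\sum_{i,j}h_{ij}$. All wedges have height 1 at $(1,0,\dots,0)$. The next lemma shows that wedges with the same index $i$ separate before they become tall.

**Lemma 6.** Let $x\in\mathbb B$ and $i\in[r]$. Then $0\le h_{ij}(x)\le2M$ for all $j$. Moreover, either $h_{ij}(x)\le2$ for all $j$, or $h_{ij}(x)\ne0$ for at most one $j$.

*Proof.* We have $h_{ij}\le|v|\le2M$ on $\mathbb B$. If $h_{ij}(x)$ and $h_{ij'}(x)$ are non-zero for $j\neq j'$, then
$$\frac{|y|}{n\sqrt r}\le|\ell_{ij}(x)-\ell_{ij'}(x)|\le2\kappa|v(x)|\le4\kappa M.$$
Hence $M|y|\le1$ and $|v(x)|\le2$. ∎

**Lemma 7.** For $0<\varepsilon\le1/32$, the wedge layer satisfies
$$m_{\rm ind}(\varepsilon)\ge\frac r{16}\min\Big(n,\frac M{8\varepsilon}\Big).$$

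*Proof.* Let $(C,u)$ be a coreset with $\|g-f\|_\infty\le\varepsilon$. Let $u_{ij}^\pm$ be the weight that it gives to $\sigma(\ell_{ij}\pm\kappa v)$, which is zero if that neuron was deleted. Put $\gamma_{ij}=\kappa(u_{ij}^++u_{ij}^-)/2$. For the original layer this quantity is $1/(rn)$.

**A five-point test:** Let $\rho=1/(8n\sqrt r)$ and $a=\rho\cdot(0,0,1,\dots,1)$, and define
$$D_xh=h(x)-h(x+a)-h(x-a)+\tfrac12h(x+2a)+\tfrac12h(x-2a).$$
This functional vanishes on linear functions. Every neuron $p$ of the layer has $p^Ta=\rho$. Using $\sigma(t)=(t+|t|)/2$ and writing $b=|p^Tx|$, we get
$$D_x\sigma(p^T\cdot)=\tfrac12\big(b-2\max(b,\rho)+\max(b,2\rho)\big).$$
This equals $b/2$ if $b\le\rho$, and $0$ if $b\ge2\rho$.

We use two kinds of points $x$:

- (A) For $I\subseteq[r]$, take $x_0=1/2$ and $y=0$, with $z_i=0$ for $i\in I$ and $z_i=1/(2\sqrt r)$ otherwise.
- (B) For $J:[r]\to\{0,\dots,n\}$, take $x_0=0$, $y=1/2$ and $z_i=t_{J(i)}/2$, where $t_0=0$.

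In both cases $\|x\|\le1/\sqrt2$. Since $\|2a\|\le1/4$, all five points lie in $\mathbb B$. Also $\kappa|v(x)|\le\rho$, and each $|\ell_{ij}(x)|$ is either $0$ or at least $4\rho$. Therefore
$$|v(x)|\cdot\Bigg|\sum_{(i,j):\,\ell_{ij}(x)=0}\Big(\gamma_{ij}-\frac1{rn}\Big)\Bigg|=|D_x(g-f)|\le4\varepsilon.\tag{1}$$

**Bound on the total weights:** Let $\Gamma_i=\sum_j\gamma_{ij}$ and $I=\{i:\Gamma_i<1/(2r)\}$. At the point of kind (A) we have $v(x)=1/2$, so (1) gives $|I|/(2r)\le8\varepsilon$. Hence $|I|\le r/2$.

**Bound on the individual weights:** Let $b_i=\max(0,\max_j\gamma_{ij})$. Take $J(i)$ to be a maximizing index if $b_i>0$, and $J(i)=0$ otherwise. At the point of kind (B) we have $v(x)=M/2$, so (1) gives
$$\sum_ib_i\le\frac1n+\frac{8\varepsilon}M.$$

**Combining the bounds:** Let $n_i$ be the number of $j$ with $\gamma_{ij}\ne0$. Then $|C|\ge\sum_in_i$, and $n_ib_i\ge\Gamma_i\ge1/(2r)$ for $i\notin I$. By the Cauchy–Schwarz inequality,
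$$|C|\Big(\frac1n+\frac{8\varepsilon}M\Big)\ge\Big(\sum_{i\notin I}\sqrt{n_ib_i}\Big)^2\ge\frac r8.\qquad∎$$

**Theorem 8 (Lower bound for mean squared error).** Let $3\le d\le N$. There is a layer of width $N$ on $\mathbb R^d$ with one output, $\|p\|\le2$ and $|w(p)|\le3N$, such that for every $\varepsilon\in(0,1/32]$,
$$m_{\rm dep}(\varepsilon)\le\frac{13}{\varepsilon^2}\qquad\text{and}\qquad m_{\rm ind}(\varepsilon)\ge10^{-3}\min\Big(N,\frac{\sqrt{Nd}}\varepsilon\Big).$$
In particular, for every $K\ge1$, the choice $\varepsilon=1/(32K)$ gives $m_{\rm ind}(K\varepsilon)\ge cK^{-2}\sqrt{Nd}\cdot m_{\rm dep}(\varepsilon)$.

*Proof.* Take the wedge layer with $r=\min(d-2,\lfloor N/3\rfloor)$, $n=\lfloor N/(3r)\rfloor$ and $M=\sqrt n$. Any further input coordinates are unused. Its neurons have norm at most $2$, and its weights have absolute value at most $2/(\kappa rn)\le8n\le3N$.

By Lemma 6, a uniformly random wedge $h$ has $\mathbb Eh(x)=f(x)$ and $\mathbb Eh(x)^2\le\max(4,4M^2/n)=4$ for every $x\in\mathbb B$. The average of $\lceil4/\varepsilon^2\rceil$ independent wedges thus has mean squared error at most $\varepsilon^2$ at each $x$. Integrating over $\mu$ shows that some outcome has mean squared error at most $\varepsilon^2$ under $\mu$. It uses at most $13/\varepsilon^2$ neurons.

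Finally, $r\ge d/5$ and $rn\ge N/6$, so $rM\ge\sqrt{Nd/30}$. Lemma 7 gives the bound on $m_{\rm ind}$. ∎

The coresets in this proof are sampled without looking at the data. The gap therefore exists already between a guarantee for *each* input and a guarantee for *all* inputs. Taller wedges make the gap as large as possible.

**Theorem 9 (No transfer from high-probability guarantees).** Let $d\ge3$, $\varepsilon\in(0,1/32]$ and $\delta\in(0,1)$. For every sufficiently large $N$ there is a layer of width $N$ with one output such that
$$m_{\rm dep}(\varepsilon,\delta)\le3\lceil2\varepsilon^{-2}\ln(2/\delta)\rceil$$
and $m_{\rm ind}(K\varepsilon)\ge\lfloor N/3\rfloor/(256K)$ for all $1\le K\le1/(32\varepsilon)$.

*Proof.* Take $r=1$, $n=\lfloor N/3\rfloor$ and $M=\varepsilon n/2$. Let $s=\lceil2\varepsilon^{-2}\ln(2/\delta)\rceil$, and assume that $n\ge\max(2/\varepsilon,s/\delta)$. The bound on $m_{\rm ind}$ is Lemma 7.

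Let $g$ be the average of $s$ independent uniform wedges, and fix $x\in\mathbb B$. In the first case of Lemma 6, Hoeffding's inequality gives $\Pr(|g(x)-f(x)|>\varepsilon)\le2e^{-s\varepsilon^2/2}\le\delta$. In the second case, $0\le f(x)\le2M/n=\varepsilon$, and $g(x)=0$ except with probability $s/n\le\delta$. Integrating over $\mu$ completes the proof. ∎

We now show that the ratio in Theorem 8 is the largest possible. The first step replaces the ball by a finite set.

**Lemma 10 (Test set).** Let $d\le N$ and $\eta\in(0,1/2)$. There is a set $S\subset\mathbb B$ with $|S|\le(2eN/(\eta d))^d$ such that every layer $h$ on the neurons $P$, with any weights and any number of outputs, satisfies
$$(1-2\eta)\|h\|_\infty\le\max_{x\in S}\|h(x)\|.$$

*Proof.* The hyperplanes $p^Tx=0$ cut $\mathbb B$ into at most $(eN/d)^d$ convex bodies, and $h$ is linear on each. In each body $Q$, choose a maximal set of points $x_i\in Q$ for which the translates $x_i+\eta Q$ are disjoint. These translates lie in $(1+\eta)Q$, so comparing volumes shows that there are at most $(2/\eta)^d$ of them. Let $S$ consist of all the chosen points.

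By maximality, every $x\in Q$ equals $x_i+\eta(a-b)$ for some $i$ and some $a,b\in Q$. Hence $\|h(x)\|\le\|h(x_i)\|+2\eta\|h\|_\infty$. ∎

**Lemma 11 (One random coreset).** Let $m=m_{\rm dep}(\varepsilon)$ and $\varepsilon'>\varepsilon$. There is a random coreset $g$ of size $m$, taking finitely many values, such that
$$\forall x\in\mathbb R^d:\quad\mathbb E\|g(x)-f(x)\|^2\le\varepsilon'^2\|x\|^2.$$
The same holds for non-negative coresets with $m=m^+_{\rm dep}(\varepsilon)$.

*Proof.* Choose $\eta>0$ so that $\varepsilon''=(1-2\eta)\varepsilon'>\varepsilon$. Take $S$ from Lemma 10, increasing $N$ if necessary. Consider the convex hull in $\mathbb R^S$ of the vectors $(\|g(x)-f(x)\|^2)_{x\in S}$, over the allowed coresets $g$.

Suppose that the hull misses the open convex set of vectors whose entries are all below $\varepsilon''^2$. A separating functional must have non-negative coefficients. After normalization, it is a distribution on $S$ under which every allowed coreset has mean squared error at least $\varepsilon''^2$. This contradicts the definition of $m$.

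So some finite mixture $(\pi_j,g_j)$ has mean squared error below $\varepsilon''^2$ at every point of $S$. Apply Lemma 10 to the layer that concatenates the outputs $\sqrt{\pi_j}(g_j-f)$, and use homogeneity. ∎

**Theorem 12 (Upper bound).** For every layer of width $N\ge d$, with any number of outputs, and all $\varepsilon>0$ and $\eta\in(0,1)$,
$$m_{\rm ind}((1+\eta)\varepsilon)\le c\,\eta^{-3}\sqrt{Nd}\cdot m_{\rm dep}(\varepsilon).$$

*Proof.* It suffices to obtain error $(1+O(\eta))\varepsilon$ for $\eta\le1/10$. Scale $w$ so that $\varepsilon=(1+\eta)^{-2}$. Run Algorithm 1 on the distribution of Lemma 11 with $\varepsilon'=(1+\eta)^{-1}$.

Let $a_j(x)=\|g_j(x)-f(x)\|$. All sums below are over the indices that survive Step 3. Steps 2 and 3 give $\sum_j\pi_j\ge1-\eta^2$ and, for every $x\in\mathbb B$,
$$\sum_j\pi_ja_j(x)^2\le1,\qquad\sum_ja_j(x)^2\le\frac n{\eta^2}=d\tau^2.\tag{2}$$
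Note that $\tau\ge\eta^{-2}\sqrt{N/d}\ge100$ and $T=O(\eta^{-3}\sqrt{Nd})$.

**Bound on the size and the total weight:** The expected number of non-zero $\lambda_j$ is at most $T$. With probability at least $3/4$ there are at most $4T$ of them. The sum $\sum_j\lambda_j$ has mean at least $1-\eta^2$ and variance at most $1/T\le\eta^3$. By Chebyshev's inequality, it is at least $1-2\eta$ with probability at least $9/10$.

**Bound on the large errors:** By (2), for every outcome of the sampling and every $x\in\mathbb B$,
$$\sum_{j\text{ light},\ a_j(x)>\tau}\lambda_ja_j(x)\le\frac1{T\tau}\sum_ja_j(x)^2\le\frac{d\tau}T\le\eta.$$

**Bound on the moderate errors:** Fix $x\in\mathbb B$ and write $a_j=a_j(x)$. Let $Y=\sum T\lambda_ja_j$, summed over the light $j$ with $a_j\le\tau$. The variables $T\lambda_j$ are independent Bernoulli variables with means $T\pi_j$. We use the standard estimate behind Bennett's inequality. Since $(e^s-1-s)/s^2$ increases for $s>0$, (2) gives, for every $\theta>0$,
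$$\ln\mathbb Ee^{\theta(Y-\mathbb EY)}\le T\sum_{j:\,a_j\le\tau}\pi_j\big(e^{\theta a_j}-1-\theta a_j\big)\le\frac{Te^{\theta\tau}}{\tau^2}.$$
Take $\theta=(\ln\tau)/(2\tau)$. Since $\tau^{-1/2}\le\eta\le(\eta\ln\tau)/4$,
$$\Pr(Y\ge\mathbb EY+\eta T)\le\exp\Big(-\frac T\tau\Big(\frac{\eta\ln\tau}2-\tau^{-1/2}\Big)\Big)\le\tau^{-3d}.$$
The set $S$ of Lemma 10 has at most $\tau^{2d}$ points. Hence, with probability at least $99/100$, we have $Y<\mathbb EY+\eta T$ at all of them.

**Combining the bounds:** All these events hold together with positive probability. In that case, for every $x\in S$,
$$\sum_j\lambda_ja_j(x)\le\sum_j\pi_ja_j(x)+2\eta\le1+2\eta.$$
By the triangle inequality and Lemma 10, the output satisfies $\|g-f\|_\infty\le(1+2\eta)/(1-2\eta)^2=(1+O(\eta))\varepsilon$. It uses at most $4T\,m_{\rm dep}(\varepsilon)$ neurons. ∎

The same proof applies to neurons with biases, since Lemma 10 needs only that $h$ is affine on each cell, and Lemma 11 is used only on $\mathbb B$.

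### D. From Signed to Non-Negative Weights

A wedge is formed by cancellation between nearly parallel neurons. Without cancellation, the price does not depend on the width.

**Theorem 13 (Non-negative weights).** Consider a layer with $k=1$ and $w\ge0$. Let $m=m^+_{\rm dep}(\varepsilon)$ and $\eta\in(0,1)$. Then
$$m^+_{\rm ind}((1+\eta)\varepsilon)\le c\,d\,(m/\eta)^{12}.$$
Conversely, the layer $f(x)=d^{-1/2}\sum_{i=1}^d\sigma(x_i)$ has $m^+_{\rm dep}(\varepsilon)\le\lceil\varepsilon^{-2}\rceil$ for every $\varepsilon>0$, and $m_{\rm ind}(1/2)\ge3d/4$.

We prove the upper bound through three lemmas. The first uses convexity to exclude tall spikes on a fixed plane. The second shows that a random plane detects any spike. The third combines the two to bound the errors by quadratic forms in $d$ variables, in place of the $N$ variables of Algorithm 1.

If $m=0$, point masses show that $\|f\|_\infty\le\varepsilon$, so assume $m\ge1$. We may also assume $d\ge2$, by adding an unused coordinate. Scale $w$ so that $(1+\eta)\varepsilon=1$. By Lemma 11 there is a random non-negative coreset $g$ of size $m$ with
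$$\forall x\in\mathbb R^d:\quad\mathbb E(g(x)-f(x))^2\le\|x\|^2.\tag{3}$$
For $y,z\in\mathbb R^d$, write $\|h\|_{y,z}=\max_\theta|h(y\cos\theta+z\sin\theta)|$.

**Lemma 14 (A fixed plane).** For all $y,z\in\mathbb R^d$,
$$\mathbb E\|g-f\|_{y,z}^2\le cm(\|y\|^2+\|z\|^2).$$

*Proof.* Let $\Pi$ be a two-dimensional subspace containing $y$ and $z$. It suffices to show that $\mathbb E\sup_{\mathbb B\cap\Pi}|g-f|^2\le cm$.

The restriction of $g$ to $\Pi$ has at most $2m$ breakpoints on the unit circle. Cut the circle at four equally spaced points. Then traverse each open quarter, and cut whenever the expected number of breakpoints since the last cut, counting the current point, exceeds $1/8$. This makes at most $16m+4$ cuts. Each resulting open arc contains a breakpoint with probability at most $1/8$.

Let $[a,b]$ be the chord of such an arc, and let $\ell$ be the affine function on it that agrees with $f$ at $a$ and $b$. Fix $x\in[a,b]$. By (3), the inequality $|g-f|\le2$ fails with probability at most $1/4$ at each of $a,b,x$. So some outcome $g$ satisfies it at all three points and is affine on the chord. This gives $|f(x)-\ell(x)|\le4$.

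Now take any outcome $g$, and let $\Delta$ be the largest value of $|g-f|$ over the endpoints and midpoints of all chords. A convex function on a segment that is bounded in absolute value by $A$ at the endpoints and the midpoint is bounded by $3A$ throughout. Since $u\ge0$, this applies to $g-\ell$, and gives $|g-f|\le3(\Delta+4)+4$ on every chord.

Points on the chords have norm at least $1/\sqrt2$, so $\sup_{\mathbb B\cap\Pi}|g-f|\le\sqrt2(3\Delta+16)$. Finally, (3) gives $\mathbb E\Delta^2\le2(16m+4)$. ∎

**Lemma 15 (A random plane).** Let $h$ be a layer with $n$ neurons, one output and arbitrary real weights. If $y,z$ are independent standard Gaussian vectors, then
$$\|h\|_\infty^2\le cn^8\,\mathbb E\|h\|_{y,z}^2.$$

*Proof.* Passing to the odd or the even part of $h$ does not increase $\|h\|_{y,z}$. The odd part is a linear function $b^Tx$, and $\|b\|^2=\mathbb E(b^Ty)^2$. It remains to treat the even part. We may thus assume that $h$ is a linear combination of $|p_1^Tx|,\dots,|p_n^Tx|$, where the $p_i$ are pairwise non-parallel unit vectors.

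Put $q_i=p_i/(p_i^Tz)$ and $t_i=-q_i^Ty$, and write $h(x)=\sum_i\alpha_i|q_i^Tx|$. Then
$$h(y+tz)=\sum_i\alpha_i|t-t_i|.$$
The variable $p_i^Tz$ is standard Gaussian, and $t_i$ is standard Cauchy. Given $z$, the difference $t_i-t_j$ is Gaussian with standard deviation $\|q_i-q_j\|>0$. By a union bound, with probability at least $1/2$ we have, for all $i$ and $j$,
$$\|q_i\|\le10n,\qquad|t_i|\le10n,\qquad\|q_i-q_j\|\le10n^2|t_i-t_j|.$$

Assume that this holds, order the indices so that $t_1<\dots<t_n$, and put $H=\|h\|_{y,z}$. Let $s_0,\dots,s_n$ be the successive slopes of $t\mapsto h(y+tz)$. Then $\alpha_i=(s_i-s_{i-1})/2$ and $|s_0|=|s_n|=|h(z)|\le H$. Also $|h(y+t_iz)|\le H\sqrt{1+t_i^2}\le11nH$, so $|s_i|(t_{i+1}-t_i)\le22nH$ for $1\le i<n$.

For $x\in\mathbb B$, let $F_i=|q_i^Tx|$. Then $F_i\le10n$ and $|F_i-F_{i+1}|\le10n^2(t_{i+1}-t_i)$. Summation by parts gives
$$2|h(x)|=\Big|s_nF_n-s_0F_1+\sum_{i=1}^{n-1}s_i(F_i-F_{i+1})\Big|\le20nH+220n^4H.$$
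Hence $\|h\|_\infty\le120n^4\|h\|_{y,z}$ with probability at least $1/2$, and the lemma follows. ∎

Call a positive semidefinite matrix $A$ an *envelope* of $h$ if $h(x)^2\le x^TAx$ for all $x\in\mathbb R^d$.

**Lemma 16 (Envelopes).** Each outcome $g$ can be assigned an envelope $A_g$ of $g-f$ so that $\mathbb EA_g\preceq LI$, where $1\le L\le cm^{10}$.

*Proof.* Let $g'$ be an independent copy of $g$, and let $h=g-g'$, which has at most $2m$ neurons. Let $\mathcal K$ be the convex set of matrices $\mathbb EA_h$, over all assignments of an envelope $A_h$ to each outcome $h$.

Fix a positive definite $\Sigma$. Let $R_h=\|h(\Sigma^{1/2}\cdot)\|_\infty^2$, and let $Q_h$ be the orthogonal projection onto the span of the vectors $\Sigma^{1/2}p$, over the neurons $p$ of $h$. Then
$$h(\Sigma^{1/2}x)^2=h(\Sigma^{1/2}Q_hx)^2\le R_h\|Q_hx\|^2.$$
So $A_h=R_h\Sigma^{-1/2}Q_h\Sigma^{-1/2}$ is an envelope of $h$, and $\operatorname{tr}(A_h\Sigma)\le2mR_h$. By Lemmas 15 and 14, with independent $y,z\sim\mathcal N(0,\Sigma)$,
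$$\mathbb ER_h\le cm^8\,\mathbb E\|h\|_{y,z}^2\le cm^9\operatorname{tr}\Sigma.$$
Thus, for every $\Sigma\succ0$, some $A\in\mathcal K$ has $\operatorname{tr}(A\Sigma)\le L_0\operatorname{tr}\Sigma$, where $L_0=cm^{10}$.

Suppose that $\mathcal K$ misses the open convex set $\{A:A\prec2L_0I\}$ of symmetric matrices. Separation gives a non-zero $\Sigma\succeq0$ with $\operatorname{tr}(A\Sigma)\ge2L_0\operatorname{tr}\Sigma$ for all $A\in\mathcal K$. This contradicts the previous paragraph applied to $\Sigma+\delta I$ for small $\delta>0$.

So there are envelopes with $\mathbb EA_h\preceq2L_0I$. By (3) and the inequality $(g-f)^2\le2(g-g')^2+2(g'-f)^2$, the matrix $A_g=2\mathbb E_{g'}A_{g-g'}+2I$ is an envelope of $g-f$. Take $L=4L_0+2$. ∎

*Proof of Theorem 13.* It suffices to obtain error $1+O(\eta)$ for $\eta\le1/10$. Let $g_1,\dots,g_T$ be independent copies of $g$, with envelopes $A_1,\dots,A_T$, and let $\tau=L/\eta$. Then
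$$|g_t(x)-f(x)|\le\min(|g_t(x)-f(x)|,\tau)+\sigma\big(\|A_t^{1/2}x\|-\tau\big).\tag{4}$$

**Bound on the large errors:** For $x\in\mathbb B$, the last term of (4) has mean at most $\mathbb E\,x^TA_tx/\tau\le\eta$. By symmetrization and Theorem 5,
$$\mathbb E\sup_{x\in\mathbb B}\frac1T\sum_t\sigma\big(\|A_t^{1/2}x\|-\tau\big)\le\eta+\frac{2\sqrt2}T\,\mathbb E\Big\|\sum_tA_t^{1/2}\zeta_t\Big\|\le\eta+\sqrt{\frac{8dL}T}.$$
If $T\ge8dL/\eta^2$, the supremum is at most $8\eta$ with probability at least $3/4$.

**Bound on the pseudo-dimension:** Consider the functions $F_x(g)=\min(|g(x)-f(x)|,\tau)/\tau$ for $x\in\mathbb B$. Suppose that they shatter $V>d$ coresets of size $m$ at some thresholds. The neurons of these coresets cut $\mathbb R^d$ into at most $(eVm/d)^d$ cones, on each of which all $V$ coresets are linear. Replace $f(x)$ by a free real parameter $b$. On each cone, the comparisons with the thresholds are determined by $2V$ affine inequalities in $(x,b)$, which produce at most $(2eV/(d+1))^{d+1}$ patterns. Hence $2^V\le(2eVm/d)^{2d+1}$, and so $V=O(d\log2m)$.

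**Bound on the moderate errors:** By (3), $\mathbb EF_x\le1/\tau$. Apply Theorem 4 with $\nu=1/\tau$. If $T\ge c\eta^{-2}\tau d\log(2m)\log\tau$, then with probability at least $3/4$,
$$\sup_{x\in\mathbb B}\frac1T\sum_t\min(|g_t(x)-f(x)|,\tau)\le\frac{1+2\eta}{1-\eta}.$$

**Combining the bounds:** Both conditions hold for some $T=O(d\,m^{10}\eta^{-3}\log^2(2m/\eta))$. By (4), with probability at least $1/2$ the average of the $g_t$ has error $1+O(\eta)$ on all of $\mathbb B$. It has non-negative weights and at most $Tm\le c\,d(m/\eta)^{12}$ neurons.

**The converse:** For uniform $i\in[d]$, the neuron $\sqrt d\,\sigma(x_i)$ has mean $f(x)$ and second moment at most $\|x\|^2$. Averaging $\lceil\varepsilon^{-2}\rceil$ independent copies gives the bound on $m^+_{\rm dep}$. If a coreset omits a set $I$ of more than $d/4$ neurons, then it vanishes at $x=\mathbf 1_I/\sqrt{|I|}$, whereas $f(x)=\sqrt{|I|/d}>1/2$. ∎

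## IV. Conclusion

We determined the worst-case number of additional neurons that a data-independent guarantee requires, relative to the best data-dependent pruning of the same ReLU layer. Under mean squared error the factor is $\Theta(\sqrt{Nd})$, and under a high-probability guarantee it is $\Theta(N)$. The dependence on the width comes from cancellation between neurons, and it disappears for non-negative weights.

Our results concern the existence of coresets. The distribution in Lemma 11 is defined through a test set of size exponential in $d$, and we do not give an efficient way to find it. Three further questions remain open:

- For a prescribed large $m=m_{\rm dep}$, the worst-case data-independent size lies between the orders $\min(N,\sqrt{mNd})$ and $\min(N,m\sqrt{Nd})$. We do not know the correct order.
- We have not optimized the exponent of $m$ in Theorem 13, and a bound of $O(md)$ may hold for fixed $\eta$.
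- As in [1], the surviving neurons keep their incoming weights. We do not know the price when these weights may also be fine-tuned.
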